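# A Minimax Prior for Random Count Matrices with Unknown Count Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Priors for random count matrices are usually built by choosing a Lévy measure and a sampling distribution, such as the negative binomial. We determine the price of making neither choice. The benchmark is the class of all models with i.i.d. rows and independent, unlabelled columns, in which each column has its own arbitrary count distribution, together with all mixtures of such models. We construct one row-column exchangeable prior whose log probability is at most $(\pi^2/6-1+o(1))\,n/\ln n$ below that of every model in the class, on every matrix with at most $n$ rows and total count at most $n$. When the number of rows grows faster than $\ln n$, this constant is optimal. The same prior is then also asymptotically minimax in Kullback–Leibler risk, with a constant determined by the capacity of the Poisson channel. The results extend to $o(\ln n)$ categories of rows. With known row-specific weights, the constant for the least favorable weights is $\pi^2/6$. The gamma-Poisson, gamma-negative binomial, and beta-negative binomial priors have regret linear in $n$, however they are tuned. As an application, we obtain a vocabulary-free online classifier. For a fixed number of categories and bounded mean document length, its average error approaches that of the best vocabulary-free classifier, uniformly over all naive Bayes models.

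## 1 Introduction

### 1.1 Choosing a prior for count matrices

The columns of a document-term or site-species matrix are not known before the data are collected. Zhou, Madrid Padilla, and Scott (2016) constructed three priors for such matrices: the negative binomial process (NBP), the gamma-negative binomial process (GNBP), and the beta-negative binomial process (BNBP). Each generates a Poisson number of i.i.d. columns, and each yields a naive Bayes classifier that needs no predefined vocabulary. In their experiments the choice of prior matters a great deal. On the 20 newsgroups data, accuracy rises from 61.9% under the NBP to 80.9% under the GNBP, which allows overdispersed counts.

It is natural to ask where this improvement ends. Words may differ in the shape of their count distributions as well as in their frequencies, and none of these distributions need be negative binomial. Most words are also too rare for their distributions to be estimated individually. Can one prior do nearly as well as the best choice of count distributions and Lévy measure, made after seeing the data?

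We show that it can, and we find the smallest achievable loss to first order. The loss per count vanishes at the rate $1/\ln n$, with no assumption on the size of the vocabulary or on the tails of the counts. The optimal prior is itself a mixture of column-i.i.d. random count matrices. Thus the framework of Zhou et al. is rich enough to contain a minimax solution, although their three priors are not minimax.

### 1.2 Connections with existing work

James (2017) and Broderick, Wilson, and Jordan (2018) develop posterior calculations for general sampling distributions attached to completely random measures. We seek a prior that competes with all such models at once. Our criterion is regret under logarithmic loss (Shtarkov, 1987).

The closest work concerns a single sequence of $n$ i.i.d. words with their labels removed. Orlitsky, Santhanam, and Zhang (2004) bound its regret by $O(\sqrt n)$ by counting integer partitions. Acharya et al. (2013a) show that the order is $n^{1/3}$ up to logarithmic factors, and Santhanam, Sarwate, and Woo (2014) study Bayesian partition priors under this criterion. Related oracle comparisons for classification and estimation appear in Acharya et al. (2013b) and Han et al. (2025). In these models a word has one parameter per population, whereas here it has an entire distribution.

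For exchangeable rows, the counting argument of Orlitsky et al. can be applied to partitions of partitions, enumerated by Kaneiwa (1979). It gives the upper bound $(\pi^2/6+o(1))n/\ln n$. It gives no lower bound and no prior that is consistent as rows are added, and its constant turns out to be too large.

Our proofs use the tilted Stirling ratio distribution of Yang and Barron (2014). We express it as a Poisson mixture through a classical stable law; mixture representations of maximized likelihoods were studied by Barron, Roos, and Watanabe (2014). The Poisson comparison in Section A resembles the permanent approximations of Anari et al. (2021). The subsampling step there is close in spirit to the Poisson matching lemma of Li and Anantharam (2021).

Section 2 presents the prior and the main results, and Section 3 treats classification. The proofs are in the Supplementary Material.

### 1.3 Notation and preliminaries

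**Random count matrices.** Let $\mathbb Z=\{0,1,\ldots\}$. There are $J\ge1$ rows. Row $j$ has a category $z_j\in\{1,\ldots,C\}$, and $J_c$ rows have category $c$. Let $\mathcal X=\mathbb Z^J\setminus\{0\}$ and $|x|=\sum_jx_j$. A count matrix is a sequence $\mathbf N=(x_1,\ldots,x_K)$ of $K\geq0$ columns in $\mathcal X$, with total count $|\mathbf N|=\sum_k|x_k|$.

The *histogram* $t=t(x)$ of a column has entries $t_{ci}=\#\{j:z_j=c,\ x_j=i\}$ for $i\ge1$. Its weight is $|t|=\sum_{c,i}i\,t_{ci}=|x|$. Summing over all finitely supported arrays of nonnegative integers gives, for $\beta>0$,

$$\sum_te^{-\beta|t|}=\prod_{i\ge1}(1-e^{-\beta i})^{-C}\le e^{C\pi^2/(6\beta)}.\tag{1}$$

**Independent-column models.** A *column law* $\theta=(\theta_1,\ldots,\theta_C)$ consists of $C$ arbitrary distributions on $\mathbb Z$. Its probability mass function (PMF) and its zero-truncated PMF are

$$f_\theta(x)=\prod_{j=1}^J\theta_{z_j}(x_j),\qquad g_\theta(x)=\frac{f_\theta(x)}{1-f_\theta(0)}\quad(x\in\mathcal X).\tag{2}$$

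We use $g_\theta$ only when $f_\theta(0)<1$.

A *list* is a finite or countable sequence of column laws, with PMFs $f_v$ satisfying $\sum_v[1-f_v(0)]<\infty$. It generates a matrix by drawing one column independently from each law, deleting the zero columns, and ordering the rest uniformly at random. Let $\mathcal P$ be the class of all mixtures of lists. It contains every naive Bayes model on a finite vocabulary. It also contains every count-matrix prior that attaches conditionally independent counts to the atoms of a random measure, with a common sampling law for the rows of each category.

If the list is a Poisson process with mean measure $\nu$, the matrix has a Poisson number of i.i.d. columns:

$$P_\nu(\mathbf N)=\frac{e^{-|\Lambda|}}{K!}\prod_{k=1}^K\Lambda(x_k),\qquad \Lambda(x)=\int f_\theta(x)\,\nu(d\theta),\qquad |\Lambda|=\sum_{x\in\mathcal X}\Lambda(x)<\infty.\tag{3}$$

For a PMF $Q$ on count matrices, the worst-case regret and the expected regret are

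$$R_n(Q)=\sup_{P\in\mathcal P}\ \sup_{|\mathbf N|\le n}\ln\frac{P(\mathbf N)}{Q(\mathbf N)},\qquad \bar R_n(Q)=\sup_{P\in\mathcal P:\ \mathbb E_P|\mathbf N|\le n}\mathrm{KL}(P\,\|\,Q).$$

**Some important distributions.** For a finite measure $w$ on $[0,\infty)$, write $|w|$ for its mass and $\bar w(y)=\int\mathrm{Pois}(y;\xi)\,w(d\xi)$. With $0^0=1$, let

$$m(y)=\max_\lambda\mathrm{Pois}(y;\lambda)=\frac{y^ye^{-y}}{y!},\qquad S(u)=\sum_{y\ge0}m(y)e^{-uy}\quad(u>0).$$

The sequence $m$ is decreasing, and Stirling's bounds give $e^{-1}(y+1)^{-1/2}\le m(y)\le(y+1)^{-1/2}$.

There is a positive random variable $X$ with $\mathbb EX^y=y^y$ for all $y\ge0$. It is the exponential of a totally skewed stable variable of index one (Samorodnitsky and Taqqu, 1994, Proposition 1.2.12). Define

$$\omega_u(d\xi)=e^{\xi}\Pr(e^{-1-u}X\in d\xi),\qquad\text{so that}\qquad\bar\omega_u(y)=m(y)e^{-uy},\quad|\omega_u|=S(u).\tag{4}$$

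For $u=v-1-\ln v$ with $0<v<1$, the tree-function identity $\sum_yy^y(ve^{-v})^y/y!=1/(1-v)$ gives $S(u)=1/(1-v)$. Hence

$$\int_0^\infty\ln S(u)\,du=-\int_0^1\Big(\frac1v-1\Big)\ln(1-v)\,dv=\frac{\pi^2}6-1.\tag{5}$$

Finally, let $I(w)$ be the mutual information between $\lambda\sim w$ and $Y\sim\mathrm{Pois}(\lambda)$. Taking the supremum over finitely supported probability measures, put

$$\chi(u)=\sup_w\{I(w)-u\,\mathbb E_w\lambda\},\qquad\kappa=\int_0^\infty\chi(u)\,du.\tag{6}$$

Thus $\chi$ is the Legendre transform of the capacity of the Poisson channel under a mean constraint. It is nonnegative and nonincreasing, and it is positive near zero. Bounding $I(w)$ by the average divergence from $\bar\omega_u/S(u)$ gives $\chi\le\ln S$. Therefore $0<\kappa\le\pi^2/6-1$.

## 2 Minimax Priors for Random Count Matrices

### 2.1 Construction

We first fix $n$ and $J_1,\ldots,J_C$. Let $\nu_0$ be a *base measure* on column laws, and write $B(x)=\int f_\theta(x)\nu_0(d\theta)$ and $|B|=\sum_{x\in\mathcal X}B(x)\le|\nu_0|$. Put $\tau=\ln^4n$ and $\delta=C/\ln^2n$.

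Consider $M$ nonzero columns whose histograms sum to $t$. Up to a factor free of $\theta$, their likelihood $\prod_kg_\theta(x_k)$ depends on them only through $(M,t)$. Let $\theta_{M,t}$ maximize it to within a factor of two. If no such columns exist, let $\theta_{M,t}$ be any law with $f_\theta(0)<1$. Define

$$\begin{aligned}
&Q=\mathbb E\,P_\nu,\qquad\nu=\tau\nu_0+\tau\sum_{l=1}^R\frac{\delta_{\vartheta_l}}{1-f_{\vartheta_l}(0)},\qquad\vartheta_l=\theta_{M_l,t_l},\\
&\Pr\{(M_l,t_l)=(M,t)\}=e^{-\delta(M+|t|)}/Z\quad(M\ge1),\qquad\Pr(R=r)=2^{-r-1}\quad(r\ge0).
\end{aligned}\tag{7}$$

Here $\delta_\vartheta$ is a point mass, $Z$ is a normalizing constant, and all draws are independent.

The random atoms learn column laws that many columns share. The base measure accounts for columns that resemble few others. For worst-case regret, it normalizes independent weights $\xi_i$ drawn from $\omega_{\beta i}$, one for each positive count $i$, together with a weight for the count zero. For expected regret, some of the $\omega_{\beta i}$ are replaced by nearly optimal inputs to the Poisson channel. A final mixture over these choices, and over $n$ and the $J_c$, removes all tuning parameters.

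### 2.2 The minimax regret

**Theorem 1.** *For each $C$ there is a random finite measure $\nu$ on column laws, whose distribution does not depend on $n$, $J$, or the row categories, such that $Q^*=\mathbb EP_\nu$ has the following property. Let $n\to\infty$ with $C=o(\ln n)$, and let $J$ and the row categories vary with $n$.*

*(i) If $J\le n$, then*

$$R_n(Q^*)\le\Big(\frac{\pi^2}6-1+o(1)\Big)\frac{Cn}{\ln n},\qquad\bar R_n(Q^*)\le(\kappa+o(1))\frac{Cn}{\ln n}.$$

*(ii) If $\min_cJ_c/\ln n\to\infty$, then every PMF $Q$, even one that depends on $n$, $J$, and the row categories, satisfies*

$$R_n(Q)\ge\Big(\frac{\pi^2}6-1-o(1)\Big)\frac{Cn}{\ln n},\qquad\bar R_n(Q)\ge(\kappa-o(1))\frac{Cn}{\ln n}.$$

Because $Q^*$ arises from one random measure, it is consistent as rows are added. Its columns are exchangeable, and so are its rows within each category.

The rate has a simple explanation when $C=1$. A column with total count $s$ has $e^{\Theta(\sqrt s)}$ possible histograms when rows are plentiful. For $s$ well below $\ln^2n$, there are far fewer than $n$ histograms, and their frequencies are cheap to learn. For $s$ a large multiple of $\ln^2n$, all columns can be different. There are then of order $n/\ln^2n$ columns, each costing of order $\ln n$.

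### 2.3 Row-specific parameters

The GNBP and BNBP give every row its own parameter. To include this, take $C=1$, give row $j$ a weight function $a_j:\mathbb Z\to(0,\infty)$, and replace $f_\theta$ in (2) by

$$f_\theta(x)=\prod_{j=1}^J\frac{a_j(x_j)\theta(x_j)}{\sum_ya_j(y)\theta(y)}.\tag{8}$$

Now $\theta$ is any nonnegative sequence for which the denominators are positive and finite. Lists, $\mathcal P$, and $R_n$ are defined as before. The GNBP has weights $a_j(y)=p_j^y$, and the BNBP has weights $a_j(y)=\Gamma(y+r_j)/[y!\,\Gamma(r_j)]$.

**Theorem 2.** *Consider model (8) as $n\to\infty$.*

*(i) For any given $J$ and weights, a prior of the form (7) has $R_n\le(\pi^2/6+o(1))n/\ln n$. The $o(1)$ term is uniform in $J$ and the weights.*

*(ii) If $J/\ln n\to\infty$, there are weights for which every PMF has $R_n\ge(\pi^2/6-o(1))n/\ln n$.*

*(iii) Fix $D>0$. For each $n$ and $J$, one PMF has $R_n\le(\pi^2/6+o(1))n/\ln n+O(J\ln\ln n)$ simultaneously for all GNBP weights with $p_j\in[n^{-D},1)$ and all BNBP weights with $r_j\in[n^{-D},n^D]$.*

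The least favorable row weights therefore raise the worst-case constant by exactly one. The extra term in (iii) is negligible when $n/J$ grows faster than $\ln n\ln\ln n$.

### 2.4 The predictive distribution of a new row

Let $\mathcal N_j$ be the unordered collection of nonzero columns of the first $j$ rows. The ratio $Q^*(\mathcal N_j)/Q^*(\mathcal N_{j-1})$ predicts the extension of the matrix by row $j$, including the new columns that the row brings. These ratios telescope, and the number of column orderings cancels from every likelihood ratio. Theorem 1 therefore also bounds the cumulative excess logarithmic loss of row-by-row prediction.

### 2.5 Comparison

The next result shows that the existing priors are not universal, and that some restriction on dependence between columns is necessary.

**Proposition 3.** *Let $C=1$.*

*(i) Let $n$ be a multiple of $2J$. Every NBP, GNBP, or BNBP prior of Zhou et al. (2016), with any parameters, and every mixture of these priors, has $R_n\ge(n/2)\ln2-O(\ln n)$ against the class defined by (2).*

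*(ii) Fix an integer $s\ge2$ and let $n=Js\to\infty$. Against the models with i.i.d. binary rows of sum $s$ and arbitrary dependence between columns, every PMF has worst-case regret at least $(1-1/s-o(1))\,n\ln n$.*

*Table 1. Minimax regret for one category, under the conditions of the cited results.*

| Benchmark | Criterion | Regret | Source |
|---|---|---|---|
| One sequence of i.i.d. words | Worst case | $n^{1/3}$, up to logarithms | Acharya et al. (2013a) |
| Independent columns | Expected | $\sim\kappa\,n/\ln n$ | Theorem 1 |
| Independent columns | Worst case | $\sim(\pi^2/6-1)\,n/\ln n$ | Theorem 1 |
| Least favorable row weights | Worst case | $\sim(\pi^2/6)\,n/\ln n$ | Theorem 2 |
| Dependent columns | Worst case | $\Omega(n\ln n)$ | Proposition 3 |

## 3 A Universal Naive Bayes Classifier

Suppose that documents arrive in sequence, with categories drawn i.i.d. from a known distribution. At step $j$, a vocabulary-free classifier sees $\mathcal N_j$ and $z_1,\ldots,z_{j-1}$, and predicts $z_j$. It knows which documents share a word, but it does not use the word's name. The Bayes classifier under $Q^*$ chooses

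$$\hat z_j\in\arg\max_c\ \Pr(z_j=c)\,Q^*(\mathcal N_j\mid z_1,\ldots,z_{j-1},z_j=c).$$

All categories belong to one joint model, so these probabilities remain comparable when the new document contains unseen words.

Let $e_j$ be the error probability of this classifier. Let $e_j^*$ be that of the best vocabulary-free classifier designed with knowledge of the true list.

**Corollary 4.** *Fix $C$ and $\bar n\ge1$. As $J\to\infty$, uniformly over all lists whose expected row total is at most $\bar n$ in every category,*

$$\frac1J\sum_{j=1}^J(e_j-e_j^*)\le\sqrt{\frac{(2\kappa+o(1))\,C\bar n}{\ln J}}.$$

The list may change with $J$. In particular, the corollary covers vocabularies so large that new words keep appearing at a constant rate.

## 4 Conclusions

One mixture of column-i.i.d. random count matrices competes with all independent-column models, and its regret is optimal to first order under two criteria. The lower bounds also explain the value of parametric sampling assumptions: with unrestricted count distributions, the regret per count cannot vanish faster than $1/\ln n$. The results are asymptotic. We have not given an efficient algorithm for $Q^*$, evaluated $\kappa$ in closed form, or shown that the rate in Corollary 4 is optimal.

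---

# Supplementary Material

## A Reduction to One Column: Details

The following lemma holds under both (2) and (8). Write $\ln_+y=\max(\ln y,0)$.

**Lemma A.** *Let $n$ be sufficiently large and $C\le\ln n$. Let $Q$ be given by (7), with $B>0$ on $\mathcal X$ and $|B|<\infty$. For a list $P$, put*

$$\Lambda(x)=\sum_vf_v(x),\qquad\ell(x)=\sum_v\frac{f_v(x)}{\Lambda(x)}\ln_+\frac{g_v(x)}{B(x)}.$$

*Then every $\mathbf N$ with $P(\mathbf N)>0$ satisfies*

$$\ln\frac{P(\mathbf N)}{Q(\mathbf N)}\le\sum_{k=1}^K\ell(x_k)+\tau|B|+O\Big(\frac{C(n+|\mathbf N|)}{\ln^2n}\Big),\tag{A.1}$$

*with an absolute implied constant.*

*Proof.* Discard the laws with $f_v(0)=1$.

*Step 1: Passing to i.i.d. columns.* Let $P'$ be the PMF (3) with intensity $\Lambda$. Let $M_t$ count the columns of $\mathbf N$ with histogram $t$, and let $\Lambda_t=\sum_{x:t(x)=t}\Lambda(x)$. Up to a factor free of $v$, the value $f_v(x)$ depends on $x$ only through $t(x)$. Hence $P(\mathbf N)/P'(\mathbf N)$ equals the ratio of the probabilities of the counts $(M_t)$.

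Let $(M_t')$ be the random counts under $P$. Put $u_t=M_t/\Lambda_t$ if $M_t>0$, and $u_t=0$ otherwise. Independence of the columns and $1+y\le e^y$ give

$$\mathbb E\prod_tu_t^{M'_t}\le\exp\sum_t\Lambda_t(u_t-1)=e^{K-|\Lambda|}.$$

Thus $\Pr(M'=M)\le e^{K-|\Lambda|}\prod_{t:M_t>0}(\Lambda_t/M_t)^{M_t}$. Under $P'$ the counts are independent Poisson variables. Since $M!\le e\sqrt M(M/e)^M$,

$$\ln\frac{P(\mathbf N)}{P'(\mathbf N)}\le\sum_{t:M_t>0}\Big(1+\frac12\ln M_t\Big).$$

Let $s=\ln^2n/(36C)$. By (1) with $\beta=9C/\ln n$, at most $e^{\beta s+C\pi^2/(6\beta)}\le\sqrt n$ histograms have weight at most $s$. As $\ln M\le\ln n+M/n$, they contribute at most $\sqrt n(1+\ln n)+|\mathbf N|/n$. The other histograms contribute at most $\sum_{|t|>s}M_t\le|\mathbf N|/s$. Both amounts fit within the error term of (A.1).

*Step 2: Subsampling the list.* If $K=0$, then $Q(\mathbf N)\ge e^{-\tau|B|}/2$ and the lemma holds. Otherwise put $\Lambda'=K\Lambda/|\Lambda|$. Since $y^Ke^{-y}$ is largest at $y=K$,

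$$P'(\mathbf N)\le\frac{e^{-K}}{K!}\prod_k\Lambda'(x_k).\tag{A.2}$$

Let $\mu$ give index $v$ the mass $K[1-f_v(0)]/|\Lambda|$, so that its total mass is $K$. Let $v_1,\ldots,v_r$ be the points of a Poisson process $\Pi$ with mean measure $\mu/\tau$, and put $Y(x)=\sum_{l\le r}g_{v_l}(x)$.

The Palm, or Mecke, formula states that $\mathbb E\sum_{v\in\Pi}F(v,\Pi)=\sum_v\tau^{-1}\mu(v)\,\mathbb EF(v,\Pi+\delta_v)$ for $F\ge0$ (Last and Penrose, 2017, Theorem 4.1). Apply it to $F=g_v(x)/Y(x)$, with $0/0=0$. The left side is at most one, and $\mu(v)g_v(x)=\Lambda'(x)f_v(x)/\Lambda(x)$. Hence

$$\sum_{v:f_v(x)>0}\frac{f_v(x)}{\Lambda(x)}\ \mathbb E\,\frac{\Lambda'(x)}{\tau[Y(x)+g_v(x)]}\le1.$$

Jensen's inequality and the bound $Y+g_v\le(Y+B)\max(1,g_v/B)$ now yield

$$\mathbb E\ln\{\tau[Y(x)+B(x)]\}\ge\ln\Lambda'(x)-\ell(x).$$

Put $b=\ln(4Z)$ and sum over the columns. Since $\mathbb Er=K/\tau$, some realization of $\Pi$ satisfies

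$$\sum_k\ln\{\tau[Y(x_k)+B(x_k)]\}-(\tau+b)r\ \ge\ \sum_k[\ln\Lambda'(x_k)-\ell(x_k)]-K-\frac{bK}\tau.\tag{A.3}$$

Fix this realization.

*Step 3: Paying for the atoms.* Keeping only the event $R=r$ in (7) gives

$$Q(\mathbf N)\ge\frac{2^{-r-1}e^{-\tau|B|-\tau r}}{K!}\ \mathbb E\prod_k\tau\Big[B(x_k)+\sum_{l\le r}g_{\vartheta_l}(x_k)\Big].$$

Expand the product, so that each column is assigned to the base measure or to an atom. Suppose that atom $l$ receives a set $G$ of $M\ge1$ columns whose histograms sum to $t$. Since $M\le|t|$, the definition of $\theta_{M,t}$ gives

$$\mathbb E\prod_{k\in G}g_{\vartheta_l}(x_k)\ge\frac{e^{-2\delta|t|}}{2Z}\prod_{k\in G}g_{v_l}(x_k).$$

This also holds when $G$ is empty, because $Z\ge1/(e^\delta-1)\ge1/2$. Multiplying over the independent atoms and summing over assignments gives

$$Q(\mathbf N)\ge\frac{e^{-\tau|B|-2\delta|\mathbf N|-(\tau+b)r}}{2\,K!}\prod_k\tau[B(x_k)+Y(x_k)].$$

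Together with (A.2) and (A.3), this shows that

$$\ln\frac{P'(\mathbf N)}{Q(\mathbf N)}\le\sum_k\ell(x_k)+\tau|B|+2\delta|\mathbf N|+\frac{bK}\tau+\ln2.$$

By (1), $Z\le\delta^{-1}e^{C\pi^2/(6\delta)}$, so $b\le2\ln^2n$ for large $n$. Since $K\le|\mathbf N|$, (A.1) follows. ∎

## B The Base Measures: Details

Sections B.1–B.4 concern model (2).

### B.1 From Poisson mixtures to column laws

**Lemma B.1.** *For each $\theta$ with $f_\theta(0)<1$, there is a $\theta'$ with $g_\theta\le6f_{\theta'}$ on $\mathcal X$.*

*Proof.* Let $U=\sum_j[1-\theta_{z_j}(0)]$. Then $1-f_\theta(0)\ge1-e^{-U}\ge U/(1+U)$. If $U\ge1/2$, take $\theta'=\theta$.

Otherwise set $\theta'_c(i)=\theta_c(i)/(2U)$ for $i\ge1$ in each category that is present. Then $\sum_j[1-\theta'_{z_j}(0)]=1/2$, so the zero entries of $x$ contribute a factor of at least $1/2$ to $f_{\theta'}(x)$. At least one entry is nonzero, so $f_{\theta'}(x)\ge f_\theta(x)/(4U)$. Finally, $g_\theta\le3f_\theta/(2U)\le6f_{\theta'}$. ∎

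Fix $\beta>0$. Let $w_1,w_2,\ldots$ be nonzero finite measures on $[0,\infty)$ with finite means, where $w_i=\omega_{\beta i}$ for all but finitely many $i$. By (4), their product has finite mass $\prod_i|w_i|$ and their means are summable. Hence $0<\sum_{i\ge1}\xi_i<\infty$ almost everywhere under the product.

For category $c$, take the image of the measure

$$\Big(\sum_{T=0}^{J_c}e^{-\beta^2T}\delta_{J_c-T}(d\xi_0)\Big)\otimes\bigotimes_{i\ge1}w_i(d\xi_i)$$

under $\theta_c(i)=\xi_i/\sum_{i'\ge0}\xi_{i'}$. Let $\nu_w$ be the product of these $C$ images, and put $B_w(x)=\int f_\theta(x)\,\nu_w(d\theta)$.

**Lemma B.2.** *We have $|\nu_w|\le[(1+\beta^{-2})\prod_i|w_i|]^C$. For every $\theta$ and $x$, with $t=t(x)$ and $\lambda_{ci}=J_c\theta_c(i)$,*

$$\frac{f_\theta(x)}{B_w(x)}\le e^{\beta^2|x|}\prod_{c}\prod_{i\ge1}\frac{\mathrm{Pois}(t_{ci};\lambda_{ci})}{\bar w_i(t_{ci})}.\tag{B.1}$$

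*Proof.* The mass bound follows from $\sum_Te^{-\beta^2T}\le1+\beta^{-2}$.

Both sides of (B.1) factor over categories. Fix $c$, and put $T_c=\sum_it_{ci}$, $y=J_c-T_c$, and $D_c=(y/e)^y/(J_c/e)^{J_c}$. Since $\sum_{i\ge0}\lambda_{ci}=J_c$ and $\lambda_{c0}^ye^{-\lambda_{c0}}\le(y/e)^y$, this category's factor in $f_\theta(x)$ is at most

$$D_c\prod_{i\ge1}t_{ci}!\,\mathrm{Pois}(t_{ci};\lambda_{ci}).$$

In $B_w(x)$, keep only the term $\xi_0=y$. With $\sigma=\sum_{i\ge0}\xi_i$, use $\sigma^{-J_c}\ge e^{-\sigma}/(J_c/e)^{J_c}$. The integral then factors over $i$, and this category's factor is at least

$$e^{-\beta^2T_c}D_c\prod_{i\ge1}t_{ci}!\,\bar w_i(t_{ci}).$$

Divide the two bounds and use $\sum_cT_c\le|x|$. ∎

### B.2 Worst-case regret

Let $A=\pi^2/6-1$ and fix $\eta>0$. Take

$$\beta=(1+\eta)AC/\ln n,\qquad w_i=\omega_{\beta i},\qquad\nu_0=6\nu_w.$$

By (4) and the two lemmas, $g_\theta(x)/B(x)\le e^{(\beta+\beta^2)|x|}$ for every $\theta$. Hence $\sum_k\ell(x_k)\le(\beta+\beta^2)|\mathbf N|$.

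Since $S$ is decreasing, (5) gives $\sum_i\ln S(\beta i)\le A/\beta$. Also $\beta\to0$, so $C\ln(1+\beta^{-2})=o(C/\beta)=o(\ln n)$. Thus $|B|\le n^{1/(1+\eta)+o(1)}$.

By Lemma A, every list and every $\mathbf N$ with $|\mathbf N|\le n$ satisfy

$$\ln\frac{P(\mathbf N)}{Q(\mathbf N)}\le(1+\eta+o(1))\frac{ACn}{\ln n}.$$

The bound is uniform over lists, so it also holds for their mixtures.

### B.3 Expected regret

**Lemma B.3.** *For $u,\eta>0$ there are a finite measure $w$ with finite mean and constants $\varepsilon\in(0,1]$ and $H<\infty$ with the following properties. First, $\ln|w|\le\chi(u)+\eta$. Second, for all $\lambda\ge0$, the function*

$$L_\lambda(y)=\ln\frac{\mathrm{Pois}(y;\lambda)e^{-uy}}{\bar w(y)}$$

*satisfies $L_\lambda\le H$ and $\mathbb Ee^{\varepsilon L_\lambda(Y)}\le1$, where $Y\sim\mathrm{Pois}(\lambda)$.*

*Proof.* Take $w=e^{\chi(u)+\eta/2}w^*+\zeta\omega_{u/2}$. Here $w^*$ is a probability measure specified below, and $\zeta>0$ is chosen so that $|w|=e^{\chi(u)+\eta}$. Whatever $w^*$ is, (4) gives $L_\lambda(y)\le-\ln\zeta-uy/2$. This supplies $H$. It also supplies a $\lambda_0$, independent of $w^*$, such that

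$$\mathbb Ee^{L_\lambda(Y)}\le\zeta^{-1}\exp[-\lambda(1-e^{-u/2})]\le1\qquad(\lambda\ge\lambda_0).$$

By Jensen's inequality, any $\varepsilon\in(0,1]$ works for these $\lambda$.

Let $w^*$ maximize $I(w')-u\mathbb E_{w'}\lambda$ over probability measures $w'$ on $[0,\lambda_0]$. The Poisson tails are uniform on this interval, so the functional is weakly continuous. Its maximum $V$ is therefore attained, and $V\le\chi(u)$.

We use the standard optimality condition for channel capacity. For $\lambda\le\lambda_0$ and $w_s=(1-s)w^*+s\delta_\lambda$,

$$I(w_s)\ge(1-s)I(w^*)+s\,\mathrm{KL}(\mathrm{Pois}(\lambda)\,\|\,\bar w_s).$$

Optimality gives $\mathrm{KL}(\mathrm{Pois}(\lambda)\,\|\,\bar w_s)-u\lambda\le V$. Letting $s\downarrow0$ and using lower semicontinuity gives the same bound for $\bar w^*$. Hence $\mathbb EL_\lambda(Y)\le-\eta/2$.

Moreover $-L_\lambda(y)\le-\ln\mathrm{Pois}(y;\lambda)+uy+\ln|w|$, so $\mathbb EL_\lambda(Y)^2$ is bounded on $[0,\lambda_0]$. Since $L_\lambda\le H$, Taylor's formula gives $\mathbb Ee^{\varepsilon L_\lambda(Y)}\le1-\varepsilon\eta/2+O(\varepsilon^2)$ uniformly on this interval. A small $\varepsilon$ completes the proof. ∎

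*Choice of the measures.* Fix $\eta\in(0,1/2)$ and put

$$\beta=\frac{C(\kappa+3\eta)}{(1-2\eta)\ln n}.$$

Choose $\Delta>0$ and an integer $q$ so that the integral of $\ln S$ outside $[\Delta,(q+1)\Delta]$ is at most $\eta$. If $\beta i\in[l\Delta,(l+1)\Delta)$ with $1\le l\le q$, let $w_i$ be the measure of Lemma B.3 for $u=l\Delta$ and tolerance $\eta/(q\Delta)$. Otherwise let $w_i=\omega_{\beta i}$.

Only $q$ instances of the lemma are used, so one pair $(\varepsilon,H)$ serves for all of them. Below, implied constants may depend on $\eta$. Since $\Delta\sum_l\chi(l\Delta)\le\kappa$,

$$\beta\sum_i\ln|w_i|\le\kappa+2\eta+o(1).$$

Take $\nu_0=6n^\eta(e/\beta)^{C/\varepsilon}\nu_w$. Because $C\ln(1/\beta)=o(\ln n)$, Lemma B.2 gives $|B|\le n^{1-\eta}$ for large $n$.

*The loss on one column.* Fix $\theta$, put $\lambda_{ci}=J_c\theta_c(i)$, and define

$$L(t)=\sum_{c}\sum_{i\ge1}\ln\frac{\mathrm{Pois}(t_{ci};\lambda_{ci})e^{-\beta it_{ci}}}{\bar w_i(t_{ci})}.$$

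The terms with $w_i=\omega_{\beta i}$ are nonpositive. There are $O(C/\beta)$ other terms. Each is at most the corresponding function in Lemma B.3, because $\beta i\ge l\Delta$. Thus $L\le O(\ln n)$, and $\mathbb Ee^{\varepsilon L}\le1$ when the $t_{ci}$ are independent $\mathrm{Pois}(\lambda_{ci})$ variables.

Under $f_\theta$ the histogram is multinomial in each category. The ratio of its PMF to the independent Poisson PMF is

$$\prod_c\frac{\mathrm{Pois}(J_c-T_c;\lambda_{c0})}{m(J_c)}\le\prod_c\frac{m(J_c-T_c)}{m(J_c)}\le\prod_ce\sqrt{T_c+1}\le(e/\beta)^Ce^{\beta^2|t|/2}=:F(t).$$

Here we used $J_c+1\le(T_c+1)(J_c-T_c+1)$ and $T+1\le\beta^{-2}e^{\beta^2T}$ for $\beta\le1$.

Let $E_\theta$ be the event $\{e^{\varepsilon L}>n^{\varepsilon\eta}F\}$. On it, $F<n^{-\varepsilon\eta}e^{\varepsilon L}$, so its probability under $f_\theta$ is at most $n^{-\varepsilon\eta}$. Off it,

$$L\le\eta\ln n+\frac C\varepsilon\ln\frac e\beta+\frac{\beta^2|t|}{2\varepsilon}.$$

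By (B.1), $\ln(f_\theta/B_w)\le(\beta+\beta^2)|x|+L$. The choice of $\nu_0$ therefore gives

$$\ln_+\frac{6f_\theta(x)}{B(x)}\le(\beta+O(\beta^2))|x|+O(\ln n)\,\mathbf 1_{E_\theta}.\tag{B.2}$$

*Summing over the list.* For a list $P$,

$$\mathbb E_P\sum_k\ell(x_k)=\sum_v[1-f_v(0)]\sum_{x\in\mathcal X}g_v(x)\ln_+\frac{g_v(x)}{B(x)}.$$

For each $v$, apply (B.2) to the law $\theta'$ of Lemma B.1. The event $E_{\theta'}$ has probability at most $6n^{-\varepsilon\eta}$ under $g_v$. Since $K\le|\mathbf N|$, the last display is at most $(1+o(1))\beta\,\mathbb E_P|\mathbf N|$. Lemma A gives

$$\mathrm{KL}(P\,\|\,Q)\le(1+o(1))\beta\,\mathbb E_P|\mathbf N|+o(Cn/\ln n),$$

uniformly over all lists. This bound is affine in $\mathbb E_P|\mathbf N|$, so convexity of the divergence extends it to mixtures. Hence $\bar R_n(Q)\le(1+o(1))\beta n$.

### B.4 Proof of Theorem 1(i)

Each construction above defines a random finite measure on column laws, and hence a prior for every number of rows. It depends only on $C$, $n$, $(J_1,\ldots,J_C)$, and $\eta$.

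For each $C$, mix the two constructions over $n\ge2$, nonzero vectors $(J_c)$, and $\eta=1/k$ with $k\ge3$. Use weights proportional to $2^{-k}n^{-2}\prod_c[(J_c+1)(J_c+2)]^{-1}$. Call the result $Q^*$.

For fixed $k$ and $J\le n$, the regret of $Q^*$ exceeds that of the relevant component by $O(C\ln n)$, which is negligible. Letting $n\to\infty$ and then $k\to\infty$ proves both bounds. ∎

### B.5 Proof of Theorem 2(i) and (iii)

For (i), fix $\eta>0$, put $\beta=(1+\eta)\pi^2/(6\ln n)$, and take

$$\nu_0=2\sum_te^{-\beta|t|}\frac{\delta_{\theta_{1,t}}}{1-f_{\theta_{1,t}}(0)}.$$

Then $B(x)\ge e^{-\beta|x|}\sup_\theta g_\theta(x)$, and (1) gives $|B|\le2n^{1/(1+\eta)}$. Lemma A bounds the regret by $(1+o(1))\beta n$, uniformly in $J$ and the weights. Let $\eta$ tend to zero slowly.

For (iii), put $\varepsilon=\ln^{-2}n$ and round each $p_j$ or $r_j$ down to an integer power of $e^\varepsilon$. The rounded weights satisfy $e^{-\varepsilon y}a_j(y)\le a'_j(y)\le a_j(y)$. The denominators in (8) do not increase, so $f'_\theta(x)\ge e^{-\varepsilon|x|}f_\theta(x)$ for all $x$, including $x=0$. Rounding thus lowers the log probability of a matrix with $|\mathbf N|\le n$ by at most $\varepsilon n$.

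There are $e^{O(J\ln\ln n)}$ rounded weight systems. The uniform mixture of their priors from (i) has the stated regret. ∎

## C Lower Bounds: Details

### C.1 A common construction

For a finitely supported probability measure $w$, let $H(w)$ denote its entropy and $\mu(w)$ its mean. We consider three functionals $\Phi$. In each case, $\psi(u)$ is the supremum of $\Phi(w)-u\mu(w)$ over such measures with rational probabilities.

| Case | Support of $w$ | $\Phi(w)$ | $\psi(u)$ | $A=\int_0^\infty\psi$ |
|---|---|---|---|---|
| (a) | $\mathbb Z$ | $H(w)+\sum_yw(y)\ln m(y)$ | $\ln S(u)$ | $\pi^2/6-1$ |
| (b) | $[0,\infty)$ | $I(w)$ | $\chi(u)$ | $\kappa$ |
| (c) | $\mathbb Z$ | $H(w)$ | $-\ln(1-e^{-u})$ | $\pi^2/6$ |

The values of $\psi$ in (a) and (c) follow from the Gibbs variational formula.

Fix $\eta\in(0,A)$. Since $\psi$ is monotone and integrable, there are $\Delta>0$ and $w_1,\ldots,w_q$ such that

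$$\Delta\sum_{l=1}^q[\Phi(w_l)-l\Delta\,\mu(w_l)]\ge A-\eta.$$

Put $\alpha=\sum_l\Phi(w_l)$ and $\gamma=\sum_ll\,\mu(w_l)$. Both are positive, since $\gamma=0$ would force $\alpha=0$. Then

$$\frac{\alpha^2}{4\gamma}\ge\Delta\alpha-\Delta^2\gamma\ge A-\eta.$$

Let $d$ be a multiple of the common denominator of all the probabilities, with $d\sim2\ln n/(C\alpha)$. Since $C=o(\ln n)$, we have $d\to\infty$. Let $\mathcal A$ consist of the arrays $y=(y_{ci})_{c\le C,\,i\le qd}$ such that, for every $c$ and $l$, the entries with $(l-1)d<i\le ld$ have empirical distribution $w_l$. Stirling's formula and the definition of $\mathcal A$ give

$$\ln|\mathcal A|=Cd\Big[\sum_lH(w_l)-o(1)\Big],\qquad\sum_{c,i}i\,y_{ci}\le Cd^2\gamma,\qquad\sum_iy_{ci}=O(\ln n).$$

Set $K=\lfloor n/(Cd^2\gamma)\rfloor$. In each case we show that the relevant regret is at least

$$KCd(\alpha-o(1))-\ln K!.\tag{C.1}$$

Since $Cd\alpha\sim2\ln n$ and $\ln K!\le K\ln n$, this is at least

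$$(1-o(1))K\ln n=\Big(\frac{\alpha^2}{4\gamma}-o(1)\Big)\frac{Cn}{\ln n}.$$

Letting $\eta\downarrow0$ then gives the claimed constants.

### C.2 Proof of Theorem 1(ii)

For $y\in\mathcal A$, put $\theta^y_c(i)=y_{ci}/J_c$ for $1\le i\le qd$, with the remaining mass at zero. This is a column law for large $n$, because $\min_cJ_c/\ln n\to\infty$.

*Worst-case regret, case (a).* Write $T_c=\sum_iy_{ci}$. A column drawn from $\theta^y$ has histogram $y$ with probability

$$\prod_c\frac{m(J_c-T_c)}{m(J_c)}\prod_im(y_{ci})\ \ge\ \prod_{c,i}m(y_{ci})=:p.$$

The number $p$ is the same for all $y\in\mathcal A$, and $\ln(p|\mathcal A|)=Cd(\alpha-o(1))$.

There are at least $|\mathcal A|^K/K!$ multisets of $K$ histograms from $\mathcal A$. They define disjoint sets of matrices, all with total count at most $n$. One such set has $Q$-probability at most $K!/|\mathcal A|^K$. The corresponding list of $K$ laws gives it probability at least $p^K$. Some matrix in this set therefore has likelihood ratio at least $(p|\mathcal A|)^K/K!$, which proves (C.1).

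*Expected regret, case (b).* Draw $Y^1,\ldots,Y^K$ independently and uniformly from $\mathcal A$, and draw column $x_k$ from $\theta^{Y^k}$. Every resulting list has expected total count at most $n$. The average divergence of these lists from any $Q$ is at least the mutual information $I(Y^1,\ldots,Y^K;\mathbf N)$.

Given $\mathbf N$, the labelled array $(x_1,\ldots,x_K)$, including its zero columns, has at most $K!$ possible values. Consequently

$$\bar R_n(Q)\ge K\,I(Y^1;x_1)-\ln K!,\qquad I(Y^1;x_1)\ge\ln|\mathcal A|-\sum_{c,i}H(Y^1_{ci}\mid t_{ci}(x_1)).$$

For $i$ in block $l$, the variable $Y^1_{ci}$ has law $w_l$. Given $Y^1_{ci}=\lambda$, the count $t_{ci}(x_1)$ is $\mathrm{Binomial}(J_c,\lambda/J_c)$. This converges in total variation to $\mathrm{Pois}(\lambda)$, uniformly over $c$ and the finitely many values of $\lambda$. Each conditional entropy is thus $H(w_l)-I(w_l)+o(1)$, and (C.1) follows. ∎

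### C.3 Proof of Theorem 2(ii)

Use case (c) with $C=1$, and let $y^*$ be the largest point in the supports of the $w_l$. Index $qdy^*=O(\ln n)$ of the rows by pairs $(i,s)$, with $1\le i\le qd$ and $1\le s\le y^*$.

For $\varepsilon>0$, give every row weight one at the count zero. Give row $(i,s)$ weight $\varepsilon^s$ at the count $i$. Let all remaining weights be $\varepsilon^{y^*+1}$. For $y\in\mathcal A$, put $\theta^y(0)=1$ and $\theta^y(i)=\varepsilon^{-y_i-1/2}$ for $1\le i\le qd$, with $\theta^y$ zero elsewhere.

As $\varepsilon\downarrow0$, the entry in row $(i,s)$ converges in probability to $i$ if $s\le y_i$, and to zero otherwise. The entries in the remaining rows converge to zero. For each $n$ we can therefore choose $\varepsilon$ so that every $\theta^y$ produces histogram $y$ with probability at least $1/2$. The argument for case (a), with $p=1/2$, now gives (C.1). ∎

## D Comparison and Classification: Details

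### D.1 Proof of Proposition 3

For (i), let $\mathbf e_j$ be the $j$th unit column and put $K=n/2$. Let $\mathbf N$ contain $K/J$ copies of each column $2\mathbf e_j$.

All three priors of Zhou et al. (2016) have the form (3). In their notation, $c>0$ is the concentration parameter, $q_\cdot=-\sum_j\ln(1-p_j)$, and $r_\cdot=\sum_jr_j$. Their PMFs give the following values of $\Lambda(2\mathbf e_j)/\Lambda(\mathbf e_j)$:

$$\text{NBP: }\frac1{2(J+c)},\qquad\text{GNBP: }\frac{p_j}2\Big(1+\frac1{c+q_\cdot}\Big),\qquad\text{BNBP: }\frac{r_j+1}{2(c+r_\cdot+1)}.$$

Each is at most one; for the GNBP, use $p_j\le q_\cdot$. Hence $\sum_j\Lambda(2\mathbf e_j)\le|\Lambda|/2$. By the inequality of arithmetic and geometric means, each prior gives $\mathbf N$ probability at most $(2J)^{-K}$, and so does any mixture.

Now take a list of $V$ identical laws with $\theta(2)=1-\theta(0)=K/(JV)$. As $V\to\infty$, its probability of $\mathbf N$ tends to $m(K)J^{-K}$. The regret is therefore at least $K\ln2+\ln m(K)$.

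For (ii), let $V=\lfloor n/\ln n\rfloor$. There are $\binom Vs^J$ binary $J\times V$ arrays with row sums $s$. After deleting zero columns and ignoring column order, at least

$$\binom Vs^J\Big/V!=e^{(1-o(1))n\ln n}$$

distinct matrices remain. Any $Q$ gives one of them probability at most the reciprocal of this number. Sampling rows independently from the empirical distribution of that array's rows gives it probability at least $J^{-J}$. Since $J\ln J\le(n/s)\ln n$, the claim follows. ∎

### D.2 Proof of Corollary 4

Put $n=\lceil J\bar n\rceil$. For every sequence of categories, $J\le n$ and the expected total count is at most $n$. By Theorem 1(i), the divergence between the joint laws of $(\mathcal N_J,z_1,\ldots,z_J)$ under the true list and under $Q^*$ is at most $(\kappa+o(1))Cn/\ln n$.

Let $p_j$ and $\hat p_j$ be the two conditional distributions of $z_j$ given $(\mathcal N_j,z_1,\ldots,z_{j-1})$. Since $\mathcal N_j$ determines $\mathcal N_{j-1}$, the chain rule applied to $\mathcal N_1,z_1,\ldots,\mathcal N_J,z_J$ gives

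$$\sum_{j=1}^J\mathbb E\,\mathrm{KL}(p_j\,\|\,\hat p_j)\le(\kappa+o(1))\frac{Cn}{\ln n}.$$

The optimal classifier maximizes $p_j$, and $\hat z_j$ maximizes $\hat p_j$. The conditional excess error is thus at most $\|p_j-\hat p_j\|_1$, which is at most $\sqrt{2\,\mathrm{KL}(p_j\,\|\,\hat p_j)}$ by Pinsker's inequality. Taking expectations, averaging over $j$, and applying Jensen's inequality completes the proof. ∎
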